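\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\PPAD}{\textsf{PPAD}}

\title{On the Tractability Threshold of Performative Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model is performatively stable if it is optimal for the data that its own deployment generates. Anagnostides, Chauhan, Panageas, Sandholm, and Yan showed that finding an $\epsilon$-stable model in $[0,1]^d$ is \PPAD-hard once the strength $\rho$ of the performative effects reaches about $1+68\epsilon$, even with a quadratic loss and an affine shift. We strengthen their theorem in two ways, each with a matching algorithm. First, on convex domains of radius $R$, the same class of problems is \PPAD-hard already at $\rho=1+O(\epsilon/R^2)$. This gains a factor of order $d$ and is optimal up to an absolute constant, since $\rho\le 1+3\epsilon/R^2$ admits a $\mathrm{poly}(d,\log(1/\epsilon))$-time algorithm. Second, on the hypercube, hardness holds at $\rho=1+(16+\eta)\epsilon$ for every $\eta>0$, even if each coordinate is allowed its own error $\epsilon$. For that problem the constant $16$ is exact. Finally, we determine the exact threshold for the $\ell_\infty$ residual of retraining maps that are Lipschitz in an $\ell_p$ norm. It is the same for all finite $p$ and drops at $p=\infty$.
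\end{abstract}

\section{Introduction}

People respond to the models that are used to evaluate them. Borrowers adjust their finances to a scoring rule, and drivers change routes after a traffic forecast. The data on which a model is judged therefore depend on the model. \citet{PZMH} named this \emph{performative prediction}, and described it by a map from parameters $x\in\X$ to distributions $\D(x)$. A model is \emph{performatively stable} if refitting it to its own distribution changes nothing. In other words, it is a fixed point of the following map.

\begin{definition}[\citealp{PZMH}]
The \emph{repeated risk minimization (RRM)} map is $G(x)=\arg\min_{x'\in\X}\E_{z\sim\D(x)}[\ell(x';z)]$.
\end{definition}

If the loss $\ell$ is $\alpha$-strongly convex and $\beta$-smooth, and $\D$ is $L$-sensitive, then $G$ has Lipschitz constant at most $\rho=L\beta/\alpha$. Retraining thus converges for $\rho<1$. In the other direction, the main theorem of \citet[Theorem 3.4]{ACPSY} says that computing an $\epsilon$-stable point of $[0,1]^d$ is \PPAD-hard for $\rho\le1+\epsilon/\epsilon'$, where $\epsilon'=0.088/6$. They also give a $\mathrm{poly}(d,\log(1/\epsilon))$-time algorithm for $\rho-1$ of order $\epsilon^4$, and ask whether the gap can be closed.

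Besides the exponent of $\epsilon$, there is a gap in the dimension. Dilating an instance leaves $\rho$ unchanged and scales the error quadratically. On a domain of radius $R$, the scale-free parameter is therefore $(\rho-1)\alpha R^2/\epsilon$. The hypercube has $R^2=d/4$, so their theorem applies only when this parameter is about $17d$. This leads to the question we study.
\begin{quote}\centering
\emph{For a given accuracy and domain size, how large can $\rho$ be before performative stability becomes intractable?}
\end{quote}

\subsection{Our results}

Our first theorem keeps the solution concept, the loss, and the type of shift used by \citet{ACPSY}, and removes the dimension.

\begin{theorem}\label{thm:main1}
There is an absolute constant $C$ such that the following hold for every $\epsilon>0$.
\begin{enumerate}
\item If $\X$ lies in a given ball of radius $R$ and $\rho\le1+3\epsilon/(\alpha R^2)$, an $\epsilon$-stable point can be computed in $\mathrm{poly}(d,\log(1/\epsilon))$ time.
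\item Computing an $\epsilon$-stable point is \PPAD-hard for $\rho\le1+C\epsilon/(\alpha R^2)$. This holds with $\ell(x;z)=\frac12\|x-z\|^2$, an affine shift, and a convex domain $\B_{R/10}\subseteq\X\subseteq\B_R$ that has a polynomial-time separation algorithm.
\end{enumerate}
\end{theorem}

The transition thus occurs at $\rho-1=\Theta(\epsilon/(\alpha R^2))$, which answers their question up to an absolute constant. In our reduction the instance is encoded in the shape of $\X$. One cannot take $\X=\B_R$, since affine problems on a Euclidean ball are easy \citep{APY}.

On the hypercube we can also identify the constant. There the stability error is a sum of $d$ nonnegative terms, one per coordinate. Call a point \emph{coordinatewise $\epsilon$-stable} if each term is at most $\epsilon$. Every $\epsilon$-stable point has this property, so hardness for the coordinatewise notion is the stronger statement.

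\begin{theorem}\label{thm:main2}
Let $\X=[0,1]^d$, let $\ell(x;z)=\frac12\|x-z\|^2$, and let the shift be affine. For every $\epsilon>0$, a coordinatewise $\epsilon$-stable point can be computed in polynomial time if $\rho\le1+16\epsilon$. For every fixed $\eta>0$, the problem is \PPAD-hard for $\rho\le1+(16+\eta)\epsilon$.
\end{theorem}

In particular, the constant $\epsilon'\approx0.0147$ above can be replaced by any number below $1/16$. For Lipschitz shifts, crossing the same threshold takes the query complexity from polynomial to $2^{\Omega(d)}$ (Theorem~\ref{thm:query}). Table~\ref{tab} collects our bounds.

\begin{table}[h]\centering\small
\begin{tabular}{lllll}
\toprule
Domain & Shift & Error & Polynomial time & \PPAD-hard\\
\midrule
radius $R$ & affine & total & $(4-\eta)\epsilon/R^2$ & $O(\epsilon/R^2)$\\
$[0,1]^d$ & affine & coordinatewise & $16\epsilon$ & $(16+\eta)\epsilon$\\
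$[0,1]^d$ & affine & total & $16\epsilon/d$ & $\epsilon/d^{1-\eta}$; conditionally $O(\epsilon/d)$\\
$[0,1]^d$ & Lipschitz & total & $(16-\eta)\epsilon/d$ & $O(\epsilon/d)$\\
\bottomrule
\end{tabular}
\caption{Bounds on $\rho-1$ for the quadratic loss. The hardness bound of \citet{ACPSY} in the third row is $\approx68\epsilon$. The one conditional entry assumes PCP-for-PPAD.}\label{tab}
\end{table}

\paragraph{Other norms} Suppose only that $G:[0,1]^d\to[0,1]^d$ is $\rho$-Lipschitz in $\ell_p$. We show that the threshold for the residual $\|G(x)-x\|_\infty$ is $\frac{\rho-1}{2\rho}$ when $p<\infty$, and $\frac{\rho-1}{2(\rho+1)}$ when $p=\infty$ (Theorem~\ref{thm:norms}). So the classical method of shrinking $G$ toward the center is optimal for finite $p$. For $p=\infty$ and $\rho$ near $1$, a different algorithm nearly halves its error.

\subsection{Related work}

The shrinking argument goes back to \citet{Goebel}. \citet{Diak} and \citet{BCL} analyze Halpern iteration for expansive maps; the former finds an $\epsilon$-fixed point in $\mathrm{poly}(1/\epsilon)$ steps when the Lipschitz constant is at most $1+\epsilon/D$, for diameter $D$. Our Euclidean algorithm is standard Tikhonov regularization, and our contribution there is to show that it is optimal. Our $\ell_\infty$ algorithm borrows invariant boxes and Chebyshev centers from the theory of nonexpansive maps \citep{Soardi}. \citet{FP} compute stable \emph{mixtures} of models for any $\rho$, and a single stable model for $\rho\le1$.

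\paragraph{Hardness of fixed points} The proof of Theorem~\ref{thm:main1} follows the path embedding of \citet{HPV}, with vertices encoded by an error-correcting code as in \citet{Rub}; see also \citet{DY}. We need dimension-free bounds on second derivatives, so we give a full construction. \citet{APY} prove hardness of affine variational inequalities on $\ell_p$ balls for $p\neq2$, at an accuracy that is inverse polynomial relative to the radius. Theorem~\ref{thm:main2} starts from \textsc{Pure-Circuit} and uses the usual threshold encoding of its gates \citep{DFHM}. That problem has yielded other exact constants, recently for generalized circuits \citep{KM}. Our new step, Lemma~\ref{lem:amp}, turns a Lipschitz encoding into a nonexpansive one at an arbitrarily small loss.

\section{Preliminaries}

\paragraph{Notation} We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces, and $\B_R$ for the ball of radius $R$ about the origin. The domain $\X\subset\R^d$ is convex and compact. Numerical inputs are rational.

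\begin{assumption}\label{ass}
The loss $\ell(x;z)$ is $\alpha$-strongly convex in $x$. Its gradient $\nabla_x\ell$ is $\beta$-Lipschitz in each of $x$ and $z$. The distribution map satisfies $W_1(\D(x),\D(x'))\le L\|x-x'\|$, where $W_1$ is the Wasserstein distance. We set $\rho=L\beta/\alpha$.
\end{assumption}

\begin{definition}
Let $F(x)=\E_{z\sim\D(x)}[\nabla_x\ell(x;z)]$. A point $x\in\X$ is \emph{$\epsilon$-(performatively) stable} if
\[\Gap(x):=\max_{x'\in\X}\langle F(x),x-x'\rangle\le\epsilon .\]
For $\X=[0,1]^d$ we have $\Gap=\sum_i\Gap_i$, where $\Gap_i(x):=\max_{t\in[0,1]}F_i(x)(x_i-t)\ge0$. The point is \emph{coordinatewise $\epsilon$-stable} if $\Gap_i(x)\le\epsilon$ for all $i$.
\end{definition}

The first notion is the one used by \citet{ACPSY}. Our Euclidean algorithm evaluates $F$ and has a separation oracle for $\X$, together with an inner and an outer ball. Running times suppress polynomial factors in the logarithms of these radii and of bounds on the size and Lipschitz constant of $F$.

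We use one standard consequence of the ellipsoid method; see, e.g., \citet[Theorem 2.7]{DFZ}. If $\hat F$ is Lipschitz and monotone, a point $x\in\X$ with $\langle\hat F(x),x-x'\rangle\le\delta$ for all $x'\in\X$ can be found in $\mathrm{poly}(d,\log(1/\delta))$ time.

\section{The threshold for performative stability}

We give the algorithm first and then the lower bounds that match it.

\paragraph{Quadratic instances} All our lower bounds use the instances of \citet{ACPSY}: the loss is $\frac12\|x-z\|^2$, and $\D(x)$ is the point mass at $g(x)$ for a \emph{shift} $g:\X\to\R^d$. Then $\alpha=\beta=1$, $\rho$ is the Lipschitz constant of $g$, $F(x)=x-g(x)$, and $G(x)$ is the projection of $g(x)$ onto $\X$.

\subsection{An algorithm based on regularization}

\begin{proposition}\label{prop:alg}
Suppose that Assumption~\ref{ass} holds with $\rho\ge1$ and that $\X\subseteq c+\B_R$. Let $\sigma=\alpha(\rho-1)$. In $\mathrm{poly}(d,\log(1/\delta))$ time one can find $x$ with $\Gap(x)\le\sigma R^2/4+\delta$. On $[0,1]^d$ one can ensure $\Gap_i(x)\le\sigma/16+\delta$ for all $i$, and for quadratic instances with an affine shift one can take $\delta=0$ there.
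\end{proposition}

\begin{proof}
Write
\[F(x)-F(x')=\E_{\D(x)}\bigl[\nabla_x\ell(x;z)-\nabla_x\ell(x';z)\bigr]+\bigl(\E_{\D(x)}-\E_{\D(x')}\bigr)\nabla_x\ell(x';z).\]
The first term has norm at most $\beta\|x-x'\|$, and its inner product with $x-x'$ is at least $\alpha\|x-x'\|^2$. The second has norm at most $L\beta\|x-x'\|$, by coupling the two distributions. Hence $\hat F(x)=F(x)+\sigma(x-c)$ is Lipschitz and monotone. Solving its variational inequality to accuracy $\delta$ gives, for all $x'\in\X$,
\[\langle F(x),x-x'\rangle\le\delta+\sigma\langle x-c,x'-x\rangle\le\delta+\tfrac\sigma4\|x'-c\|^2,\]
where we used $\langle a,b-a\rangle\le\|b\|^2/4$. On the hypercube, take $c=\frac12\mathbf 1$ and let $x'$ differ from $x$ only in coordinate $i$. The middle inner product is then $(x_i-\frac12)(x'_i-x_i)\le\frac1{16}$.

If $\hat F$ is affine, its gap on the hypercube is $\langle\hat F(x),x\rangle+\sum_i\max\{0,-\hat F_i(x)\}$. This is convex by monotonicity, and its minimum is $0$ because the variational inequality has a solution. Minimizing it is a convex quadratic program, which can be solved exactly in polynomial time \citep{KTK}.
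\end{proof}

This proves the algorithmic parts of Theorems~\ref{thm:main1} and~\ref{thm:main2} and of Table~\ref{tab}.

\subsection{Hardness for general convex domains}

The idea is to store a nonlinear vector field in the normals of a convex surface, from which an affine operator can read it. For the surface to be convex, the field must have bounded second derivatives. Appendix~\ref{app:field} constructs such a field from the \PPAD-complete problem \textsc{End-of-Line}.

\begin{lemma}\label{lem:field}
There are an absolute constant $c_0>0$ and a polynomial-time reduction that maps an \textsc{End-of-Line} instance to a $C^2$ map $V:\R^k\to\R^k$, with $V$ and $DV$ computable in polynomial time, such that for all $x\in\B_1$:
\begin{enumerate}
\item $\|V(x)\|\le1$, $\|DV(x)\|\le\frac14$, $\|D^2V(x)\|\le1$, and $x+V(x)\in\B_1$;
\item if $\|V(x)\|\le c_0$, then a solution of the instance can be recovered from $x$ in polynomial time.
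\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main1}, part 2]
On $\B_1\times\B_1$ define $f(x,y)=\langle y,V(x)\rangle+\|x\|^2+\|y\|^2$. The second derivative of its first term along $(a,b)$ is $\langle y,D^2V[a,a]\rangle+2\langle b,DVa\rangle$, which is at most $\frac54(\|a\|^2+\|b\|^2)$ in absolute value. So $0\preceq\nabla^2f\preceq4I$. Also $-1\le f\le3$. Let
\[\X=\{(x,y,t):x,y\in\B_1,\ f(x,y)\le t\le4\},\qquad F_0(x,y,t)=(y-2x,\,-y,\,1).\]
The set $\X$ is convex, and $f$ and $\nabla f$ give a separation algorithm. It lies between the balls of radii $\frac12$ and $5$ about $(0,0,\frac72)$. The map $F_0$ is affine and $3$-Lipschitz.

Fix $P=(x,y,t)\in\X$. Put $V=V(x)$, $e=V+y$, and $\xi=(V,-e)$. Then $(x,y)+\xi=(x+V,-V)\in\B_1\times\B_1$. Let
\[H=(y-2x,-y)+\nabla f(x,y)=\bigl(y+DV^\top y,\ e\bigr).\]
Since $y=e-V$,
\[\langle H,\xi\rangle=\langle e-V,(I+DV)V\rangle-\|e\|^2\le\tfrac54\|e\|\|V\|-\tfrac34\|V\|^2-\|e\|^2\le-\tfrac18\|\xi\|^2 .\]
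Take $s=\frac1{32}$, and let $P'\in\X$ be the point of the graph of $f$ above $(x,y)+s\xi$. From $t\ge f(x,y)$ and $\nabla^2f\preceq4I$ we get
\[\langle F_0(P),P'-P\rangle\le s\langle H,\xi\rangle+2s^2\|\xi\|^2\le-\frac{\|\xi\|^2}{512}\le-\frac{\|V(x)\|^2}{512}.\]

Now choose the shift $g(P)=P-\mu F_0(P)$ with $\mu=512\epsilon/c_0^2$. Then $F=\mu F_0$ and $\rho\le1+3\mu=1+O(\epsilon)$. Every $\epsilon$-stable point has $\|V(x)\|\le c_0$, and so solves the \textsc{End-of-Line} instance. Finally, translate the instance and dilate it by $R/5$. This preserves $\rho$ and multiplies $\Gap$ by $R^2/25$, which gives the stated form.
\end{proof}

\subsection{The exact constant on the hypercube}

Here we work in the coordinates $u=2x-\mathbf 1\in[-1,1]^d$.

\begin{definition}
Let $\Phi:[-1,1]^d\to\R^d$ and $\tau,\theta>0$. Coordinate $i$ is \emph{$(\tau,\theta)$-responsive} to $\Phi$ at $u$ if $\Phi_i(u)\ge\tau$ implies $u_i\ge\theta$, and $\Phi_i(u)\le-\tau$ implies $u_i\le-\theta$.
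\end{definition}

Logic gates need a large gain, which normally costs a large Lipschitz constant. A large gain is free, however, if the gate reads many copies of its input and writes few copies of its output. The next lemma restores the number of copies one at a time, so that the signal is never weakened by much.

\begin{lemma}\label{lem:amp}
Let $1\le p<\infty$, and let $m\ge1$ and $K\ge2$ be integers. Suppose that $q:[-1,1]^n\to\R^n$ satisfies $\|q(a)-q(a')\|_p^p\le K\|a-a'\|_p^p$. Let $d=n\sum_{j=m}^{Km}j$. There are a partition of $[d]$ into $n$ blocks, a linear map $a:[-1,1]^d\to[-1,1]^n$, and a map $\Phi:[-1,1]^d\to\R^d$ with the following properties.
\begin{enumerate}
\item $\Phi$ is nonexpansive in $\ell_p$, is affine if $q$ is, and can be evaluated with one call to $q$.
\item For any $\theta>0$, if all coordinates of block $v$ are $(\frac m{m+1}\theta,\theta)$-responsive to $\Phi$ at $u$, then $v$ is $(\theta,\theta)$-responsive to $q$ at $a(u)$.
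\end{enumerate}
\end{lemma}

\begin{proof}
Block $v$ consists of layers $L_{v,m},\dots,L_{v,Km}$ with $|L_{v,j}|=j$. Let $a_v(u)$ be the mean of $u$ over the last layer $L_{v,Km}$. For $i\in L_{v,j}$ set
\[\Phi_i(u)=q_v(a(u))\quad\text{if }j=m,\qquad\qquad\Phi_i(u)=\frac1j\sum_{i'\in L_{v,j-1}}u_{i'}\quad\text{if }j>m.\]
Let $w=u-u'$. For $j>m$, let $\bar w$ be the mean of $w$ over $L_{v,j-1}$. The contribution of $L_{v,j}$ to $\|\Phi(u)-\Phi(u')\|_p^p$ is
\[j\Bigl(\frac{j-1}j\Bigr)^p|\bar w|^p\le(j-1)|\bar w|^p\le\sum_{i\in L_{v,j-1}}|w_i|^p,\]
by Jensen's inequality. The first layers together contribute at most $mK\|a(u)-a(u')\|_p^p\le\sum_v\sum_{i\in L_{v,Km}}|w_i|^p$. Every layer is charged once, so $\Phi$ is nonexpansive.

Suppose that $q_v(a(u))\ge\theta$. Then $u_i\ge\theta$ on $L_{v,m}$. If $u_i\ge\theta$ on $L_{v,j-1}$, then $\Phi_i(u)\ge\frac{j-1}j\theta\ge\frac m{m+1}\theta$ on $L_{v,j}$, so $u_i\ge\theta$ there too. By induction $a_v(u)\ge\theta$. The other sign is symmetric.
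\end{proof}

We apply the lemma to the following problem, which is \PPAD-complete \citep{DFHM}.

\begin{definition}[\textsc{Pure-Circuit}]
There are $n$ nodes, each the output of exactly one gate. The task is to give the nodes values in $\{0,1,\bot\}$ that satisfy all gates. Each gate involves three distinct nodes and is of one of two types.
\begin{itemize}
\item NOR has inputs $v,v'$ and output $w$. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
\item PURIFY has input $v$ and outputs $w,w'$. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
\end{definition}

For $\theta\in(0,1]$, read $a_v$ as $1$ if $a_v\ge\theta$, as $0$ if $a_v\le-\theta$, and as $\bot$ otherwise. Define $q$ by
\begin{equation}\label{eq:q}
\text{PURIFY: }\ q_w=2a_v+\theta,\quad q_{w'}=2a_v-\theta;\qquad\text{NOR: }\ q_w=-2\max\{a_v,a_{v'}\}.
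\end{equation}
For $\theta\ge\frac12$, the \emph{affine version} of $q$ uses $q_w=-2(a_v+a_{v'})-1-\theta$ for NOR.

\begin{lemma}\label{lem:gates}
In either version, a gate is satisfied if its outputs are $(\theta,\theta)$-responsive to $q$ at $a$. If each node is an input of at most $\Delta$ gates, then $\|q(a)-q(a')\|_p^p\le4^p\Delta\|a-a'\|_p^p$ for $1\le p<\infty$.
\end{lemma}

\begin{proof}
For PURIFY, $a_v\ge0$ gives $q_w\ge\theta$, and $a_v\le0$ gives $q_{w'}\le-\theta$. If $|a_v|\ge\theta$, both signals have the sign of $a_v$ and magnitude at least $\theta$. The claim for NOR in~\eqref{eq:q} is immediate. In the affine version, two inputs read as $0$ give $q_w\ge3\theta-1\ge\theta$. An input read as $1$ gives $a_v+a_{v'}\ge\theta-1$, so $q_w\le1-3\theta\le-\theta$. Finally, each gate contributes at most $4^p\sum|a_v-a'_v|^p$ to $\|q(a)-q(a')\|_p^p$, with the sum taken over its inputs.
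\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main2}, hardness]
Take the affine version of $q$ with $\theta=\frac12$. Apply Lemma~\ref{lem:amp} with $p=2$, $K=16\Delta$, and $m=\lceil16/\eta\rceil$. Let $\sigma=16(1+\frac1m)\epsilon$ and
\begin{equation}\label{eq:g}
g(x)=x+\tfrac\sigma2\,\Phi(2x-\mathbf 1).
\end{equation}
This shift is affine, has polynomial size, and has $\rho\le1+\sigma\le1+(16+\eta)\epsilon$. Since $F(x)=-\frac\sigma2\Phi(u)$,
\[\Gap_i(x)=\tfrac\sigma4\bigl(|\Phi_i(u)|-u_i\Phi_i(u)\bigr).\]
If coordinate $i$ is not $(\frac m{2(m+1)},\frac12)$-responsive, it follows that
\begin{equation}\label{eq:bad}
\Gap_i(x)>\frac\sigma4\cdot\frac m{2(m+1)}\cdot\frac12=\frac{\sigma m}{16(m+1)} .
\end{equation}
The right-hand side equals $\epsilon$. So at a coordinatewise $\epsilon$-stable point all coordinates are responsive, and by Lemmas~\ref{lem:amp} and~\ref{lem:gates}, $a(u)$ encodes a solution of the circuit.
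\end{proof}

We next record what this gives for the total error. The PCP-for-PPAD conjecture \citep{BPR} is equivalent to the following statement \citep[Theorem 2.2]{DFHM26}: for some $\delta>0$, it is \PPAD-hard to satisfy all but a $\delta$ fraction of the gates of a \textsc{Pure-Circuit} instance with $\Delta=1$. A proof has been announced \citep{OpenAI}. We use the conjecture only in the last item below, which is similar to its use for bilinear variational inequalities by \citet{Golowich}.

\begin{corollary}\label{cor:total}
For quadratic instances on $[0,1]^d$, computing an $\epsilon$-stable point is \PPAD-hard in each of these cases:
\begin{enumerate}
\item the shift is affine and $\rho\le1+\epsilon/d^{1-\eta}$, for any fixed $\eta>0$;
\item the shift is Lipschitz and $\rho\le1+O(\epsilon/d)$;
\item the shift is affine and $\rho\le1+O(\epsilon/d)$, assuming PCP-for-PPAD.
\end{enumerate}
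\end{corollary}

\paragraph{Query complexity} Lemma~\ref{lem:amp} treats $q$ as a black box. It therefore also gives a lower bound at the same threshold with no complexity assumption.

\begin{theorem}\label{thm:query}
Fix $\eta>0$ and let $\epsilon>0$. On quadratic instances over $[0,1]^d$ with $\rho\le1+(16+\eta)\epsilon$, finding a coordinatewise $\epsilon$-stable point requires $2^{\Omega(d)}$ evaluations of $g$, $F$, or $G$.
\end{theorem}

Both statements are proved in Appendix~\ref{app:omitted}.

\subsection{Thresholds in other norms}

We now drop Assumption~\ref{ass} and constrain the RRM map directly.

\begin{theorem}\label{thm:norms}
Fix $\rho>1$, $\epsilon>0$, and $p\in[1,\infty]$. Let
\[\epsilon^*=\frac{\rho-1}{2\rho}\quad\text{if }p<\infty,\qquad\qquad\epsilon^*=\frac{\rho-1}{2(\rho+1)}\quad\text{if }p=\infty.\]
Given $G:[0,1]^d\to[0,1]^d$ that is $\rho$-Lipschitz in $\ell_p$, finding $x$ with $\|G(x)-x\|_\infty\le\epsilon$ takes polynomial time if $\epsilon>\epsilon^*$. If $\epsilon<\epsilon^*$, it is \PPAD-hard, even for quadratic instances.
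\end{theorem}

For $p=\infty$, the algorithm maintains a box that $G$ nearly maps into itself. It applies the shrinking method only to a central sub-box of at most half the initial width. The outcome is either a solution or a proof that one face of the box can be moved inward. Appendix~\ref{app:norms} has the details.

\section{Conclusion}

Performative stability becomes intractable at $\rho-1=\Theta(\epsilon/(\alpha R^2))$. For the quadratic loss and coordinatewise error on the hypercube, it does so exactly at $\rho-1=16\epsilon$. In both cases a single regularized monotone problem gives the matching algorithm. We have not determined the best constant for the total error. It would also be interesting to prove the last item of Corollary~\ref{cor:total} without a PCP theorem, since the matrix of the shift is allowed to be dense.

\appendix

\section{A smooth hard vector field}\label{app:field}

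This section proves Lemma~\ref{lem:field}. An \textsc{End-of-Line} instance is a loopless directed graph on $\{0,1\}^n$, with in-degrees and out-degrees at most one, given by successor and predecessor circuits. Vertex $0$ has an outgoing edge and no incoming edge. A solution is any other vertex of total degree one.

Our field acts on pairs $(\zeta,z)$, where $\zeta\in\mathbb C=\R^2$ is a clock and $z$ holds two codewords. One turn of the clock moves $z$ along one edge of the graph.

\paragraph{Splines} A \emph{spline} is a finite rational combination of (tensor-product) cubic B-splines on a uniform rational grid in $\R$ or $\R^2$. Splines are $C^2$ and can be evaluated exactly. The B-splines of a fine grid form a partition of unity with small supports, which gives two facts. First, for a compact set and a disjoint closed set, some $[0,1]$-valued spline equals $1$ on the former and $0$ on the latter. Second, a compactly supported continuous function is a uniform limit of splines whose supports lie in the set where it is nonzero. All splines below are fixed independently of the instance.

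\paragraph{The code} Take a binary linear code of constant rate that can be encoded, and decoded from a constant fraction of errors, in polynomial time \citep{Spielman}. Pad its length to a square $N^2$ and divide by $N$. This gives $E:\{0,1\}^n\to\{0,1/N\}^{N^2}$ with $E(0)=0$ and $\|E(a)\|\le1$. Rounding a point within distance $r$ of $E(a)$ corrupts at most a $4r^2$ fraction of the coordinates. So there is an absolute constant $r\in(0,\frac14]$ such that distinct codewords are more than $2r$ apart, and $a$ can be recovered from any point within distance $r$ of $E(a)$.

\paragraph{Planar fields} Let $A=\{1\le|\zeta|\le2\}$, and let $A[t,t']$ be its sector of arguments in $[2\pi t,2\pi t']$. On $A$ put $W(\zeta)=-\zeta e^{2\pi i|\zeta|}$. Then $|W|\ge1$, and $W=-\zeta$ on $\partial A$.

Let $\Omega$ be the union of the closed unit disc and $A[-\frac18,0]$. It is a topological disc. Consider the continuous map on $\partial\Omega$ that equals $W$ on the real segment $[1,2]$ and $-\zeta$ elsewhere. A counterclockwise traversal of $\partial\Omega$ runs through that segment from $2$ to $1$, so the winding number of this map is $1-1=0$. It therefore extends to a continuous map $W_0:\Omega\to\mathbb C\setminus\{0\}$.

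Let $\phi:A\to[0,1]$ be continuous, equal to $1$ on $A[-\frac18,\frac18]$ and to $0$ on $A[\frac14,\frac34]$. Define three fields, each extended by zero:
\[Y_{\rm v}=\phi\cdot(W+\zeta)\ \text{ on }A,\qquad Y_{\rm e}=(1-\phi)(W+\zeta)\ \text{ on }A,\qquad
Y_0=\begin{cases}W_0+\zeta&\text{on }\Omega,\\ Y_{\rm v}&\text{on }A[0,\frac14].\end{cases}\]
The boundary values of $W$ and $W_0$ make all three continuous on the plane.

\paragraph{Sheets} Write $A_{\rm out}=A[\frac18,\frac14]$ and $A_{\rm in}=A[\frac34,\frac78]$. Choose $[0,1]$-valued splines $\psi_1,\psi_2$ with
\[\psi_1=0\text{ on }A_{\rm out},\quad\psi_1=1\text{ on }A[\tfrac12,\tfrac78],\qquad\psi_2=0\text{ on }A[\tfrac18,\tfrac12],\quad\psi_2=1\text{ on }A_{\rm in}.\]
A \emph{sheet} $s$ is an edge or a non-isolated vertex. It has a planar field $Y_s$ and a center $\gamma_s(\zeta)$.
\begin{itemize}
\item A vertex $a$ has center $(E(a),E(a))$. Its field is $Y_0$ if $a=0$, and $Y_{\rm v}$ otherwise.
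\item An edge $(a,b)$ has center $\bigl((1-\psi_j(\zeta))E(a)+\psi_j(\zeta)E(b)\bigr)_{j=1,2}$ and field $Y_{\rm e}$.
\end{itemize}
Call $s$ \emph{present} at $\zeta$ if $Y_s(\zeta)\ne0$.

\begin{claim}\label{cl:sep}
Two sheets present at $\zeta$ have centers more than $2r$ apart, with two exceptions in which the centers coincide: a vertex and its outgoing edge when $\zeta\in A_{\rm out}$, and a vertex and its incoming edge when $\zeta\in A_{\rm in}$.
\end{claim}

\begin{proof}
For two vertices this follows from the distance of the code. Edges are present only on $A[\frac18,\frac78]$. On $A[\frac18,\frac12]$ the second half of an edge's center encodes its tail, and on $A[\frac12,\frac78]$ the first half encodes its head. Distinct edges have distinct tails and distinct heads. A vertex and an edge can both be present only on $A_{\rm out}$ or $A_{\rm in}$, where the center of the edge is that of its tail or head, respectively.
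\end{proof}

\paragraph{The field} Let $\chi$ be a $[0,1]$-valued spline equal to $1$ on $[0,r^2/4]$ and to $0$ on $[r^2,\infty)$. Put $w_s=z-\gamma_s(\zeta)$, $\chi_s=\chi(\|w_s\|^2)$, and $h(\zeta)=\max\{0,1-|\zeta|\}$. Define
\[U(\zeta,z)=\Bigl(-\zeta+\sum_s\chi_sY_s(\zeta),\ \ -h(\zeta)z-\sum_s\chi_s|Y_s(\zeta)|\,w_s\Bigr).\]
Call $s$ \emph{active} if it is present and $\|w_s\|\le r$. Only active sheets contribute to the sums. By Claim~\ref{cl:sep}, at most two sheets are active, and they share a center. One half of that center is the codeword of the vertex, or of an endpoint of the edge. Decoding both halves of $z$ and calling the circuits thus gives, in polynomial time, a constant-size list that contains all active sheets.

\begin{claim}\label{cl:zero}
Let $\delta=\min\{r/4,\frac12\min_\Omega|W_0|\}$. If $\|U(\zeta,z)\|\le\delta$, then some active sheet is a solution vertex.
\end{claim}

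\begin{proof}
Let $\gamma$ be the common center of the active sheets, with $\gamma=0$ if there are none. Let $\omega=\sum_s\chi_s|Y_s(\zeta)|$. If $|\zeta|<1$, only vertex $0$ can be present, so $\gamma=0$. Hence the second component of $U$ always equals $-(h+\omega)(z-\gamma)$. The first component gives $\omega\ge|\zeta|-\delta$, so $h+\omega\ge1-\delta\ge\frac12$. Thus $\|z-\gamma\|\le2\delta\le r/2$. Every present sheet with center $\gamma$ is therefore active and has $\chi_s=1$, and the first component of $U$ is
\[U_1=-\zeta+\sum_{s:\,\gamma_s(\zeta)=\gamma}Y_s(\zeta).\]
As $|U_1|\le\delta$, it cannot equal $W(\zeta)$ or $W_0(\zeta)$.

If $|\zeta|<1$, then $U_1=W_0(\zeta)$. So $|\zeta|\ge1$, some sheet is active, and $\zeta\in A$. Suppose that an edge is active. If $\phi(\zeta)=0$, then $U_1=-\zeta+Y_{\rm e}=W$. Otherwise $\zeta$ lies in $A_{\rm out}$ or $A_{\rm in}$, and the tail or head, respectively, contributes $Y_{\rm v}$. Here we use that $Y_0=Y_{\rm v}$ on $A_{\rm out}$ and that $0$ is not a head. Again $U_1=W$. Hence no edge is active, and the only active sheet is a vertex $a$.

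If $a=0$ and $\zeta\in\Omega$, then $U_1=W_0$. So $U_1=-\zeta+Y_{\rm v}=W-Y_{\rm e}$, which forces $Y_{\rm e}(\zeta)\ne0$. All edges are then present, and $\zeta\in A_{\rm out}\cup A_{\rm in}$. If $\zeta\in A_{\rm out}$, an outgoing edge of $a$ would be active. So $a$ has none, and in particular $a\ne0$. If $\zeta\in A_{\rm in}$, then $a$ likewise has no incoming edge, and $a\ne0$ because $Y_0$ vanishes on $A_{\rm in}$. Since $a$ is not isolated, it is a solution.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:field}]
In the definition of $U$, replace $h$, the components of the three planar fields, and their three moduli by spline approximations, each supported where the original function is nonzero. Call the result $\tilde U$. It is $C^2$. The term of a sheet vanishes in a neighborhood of any point where that sheet is inactive, so at most two sheets contribute to $\tilde U$ and its derivatives at any point. In particular, $\tilde U$ and $D\tilde U$ can be computed in polynomial time.

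Each term is built from fixed splines, the squared norm, and at most two codewords, each of norm at most $1$. So on $\B_4$, the map $\tilde U$ and its first two derivatives are bounded in operator norm by an absolute constant. For the same reason, a fixed accuracy of approximation ensures $\|\tilde U-U\|\le\delta/2$ on $\B_4$.

Let $x=(\zeta,z)$ with $3\le\|x\|\le4$. Then $|\zeta|\ge2$ or $\|z\|\ge2$. Centers have norm at most $\sqrt2$, so no sheet is active, and
\[\langle U(x),x\rangle=-|\zeta|^2-h(\zeta)\|z\|^2\le-1,\]
using $\|z\|^2\ge8$ when $|\zeta|<1$. Hence $\langle\tilde U(x),x\rangle\le-\frac12$. Consequently, for every small enough absolute constant $\lambda>0$, the map $x\mapsto x+\lambda\tilde U(x)$ sends $\B_4$ into itself.

Set $V(x)=\frac\lambda4\tilde U(4x)$, with $\lambda$ rational and small enough for the bounds in the first item. If $c_0\le\lambda\delta/8$, then $\|V(x)\|\le c_0$ implies $\|U(4x)\|\le\delta$. The second item now follows from Claim~\ref{cl:zero}.
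\end{proof}

\section{Proofs for other norms}\label{app:norms}

This section proves the four parts of Theorem~\ref{thm:norms}.

\paragraph{Algorithm for $p<\infty$} This is the argument of \citet{Goebel}. Let $c=\frac12\mathbf 1$, and choose $\kappa>\rho$ with $\frac12(1-\frac1\kappa)<\epsilon$. The map $\Psi(x)=c+(G(x)-c)/\kappa$ is an $\ell_p$ contraction of the hypercube, and
\[\|G(x)-x\|_\infty\le\tfrac12\bigl(1-\tfrac1\kappa\bigr)+\|\Psi(x)-x\|_p .\]
So $O(\log(2d))$ iterations of $\Psi$, rounded to inverse-polynomial precision, suffice.

\paragraph{Hardness for $p<\infty$} Let $\sigma=\rho-1$ and $\theta=1-2\epsilon$. The condition $\epsilon<\epsilon^*$ says that $\sigma\theta>2\epsilon$. Choose $m$ with $\frac m{m+1}\sigma\theta>2\epsilon$. Apply Lemma~\ref{lem:amp} to~\eqref{eq:q} with $K=4^{\lceil p\rceil}\Delta$, and define $g$ by~\eqref{eq:g}. The map $G$ clips each coordinate of $g$ to $[0,1]$, so it is $\rho$-Lipschitz in $\ell_p$.

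Suppose that $\|G(x)-x\|_\infty\le\epsilon$. If $\Phi_i(u)\ge\frac m{m+1}\theta$, then $g_i(x)>x_i+\epsilon$. This forces $G_i(x)=1$, so $x_i\ge1-\epsilon$ and $u_i\ge\theta$. The other sign is symmetric. All coordinates are thus responsive, and $a(u)$ encodes a solution of the circuit.

\medskip
For $p=\infty$ we rescale $G$ to a map $T:[-1,1]^d\to[-1,1]^d$, for which the target residual is $2\epsilon$.

\paragraph{Algorithm for $p=\infty$} Fix $e$ with $\frac{\rho-1}{\rho+1}<e<\min\{1,2\epsilon\}$, and put
\[r=1-e,\qquad\eta=2e-(\rho-1)r>0,\qquad\kappa=\rho+\frac\eta{2r},\qquad\tau=\min\Bigl\{\frac\eta{4\kappa},\,2\epsilon-e\Bigr\}.\]
We maintain a nonempty box $Q=\prod_i[l_i,h_i]\subseteq[-r,r]^d$ such that
\begin{equation}\label{eq:inv}
l_i-e\le T_i(y)\le h_i+e\qquad\text{for all }y\in Q\text{ and all }i.
\end{equation}
Initially $Q=[-r,r]^d$.

In each round, let $l_i'=\max\{l_i,h_i-r\}$, $h_i'=\min\{h_i,l_i+r\}$, and $Q'=\prod_i[l'_i,h'_i]$. This box is nonempty and its sides have length at most $r$. Each of its points is within $\ell_\infty$ distance $r$ of all of $Q$. Let $c$ be its center, and let $\Psi(u)$ be the projection of $c+(T(u)-c)/\kappa$ onto $Q'$. Since $\Psi$ is a $(\rho/\kappa)$-contraction in $\ell_\infty$, a constant number of iterations gives $u\in Q'$ with $\|\Psi(u)-u\|_\infty\le\tau$. If $\|T(u)-u\|_\infty\le e+\tau$, we return $u$.

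Otherwise, suppose that $T_i(u)>u_i+e+\tau$; the opposite case is symmetric. Then
\[c_i+\frac{T_i(u)-c_i}\kappa-u_i=\frac{T_i(u)-u_i-(\kappa-1)(u_i-c_i)}\kappa>\frac{e-(\kappa-1)r/2}\kappa=\frac\eta{4\kappa}\ge\tau .\]
So the projection lowered coordinate $i$, and $h'_i=\Psi_i(u)\le u_i+\tau$. Hence $T_i(u)>h'_i+e$. By~\eqref{eq:inv} we have $h_i'<h_i$, which means that $h'_i=l_i+r$. For every $y\in Q$,
\[T_i(y)\ge T_i(u)-\rho r>l_i+r+e-\rho r=l_i+\eta-e .\]
We may therefore raise $l_i$ by $\min\{\eta,r\}$, keeping $Q$ nonempty and preserving~\eqref{eq:inv}. The side lengths initially sum to $2rd$, so the algorithm stops after $O(d)$ rounds.

\paragraph{Hardness for $p=\infty$} Let $e=2\epsilon$, $\theta=1-e$, and $s=e/(\rho-1)$. The condition $\epsilon<\epsilon^*$ says that $t:=\theta/2-s>0$. Choose $J$ with $s+\rho^Jt\ge\theta$. Give each node $v$ coordinates $u_{v,1},\dots,u_{v,J}$. Set $a_v=u_{v,J}$, and abbreviate $u_{v,0}=q_v(a)/2$, with $q$ as in~\eqref{eq:q}. Let $T_{v,j}(u)$ be $\rho u_{v,j-1}$ clipped to $[-1,1]$. Since $q/2$ is nonexpansive in $\ell_\infty$, the map $T$ is $\rho$-Lipschitz. Its rescaling to $[0,1]^d$ is the RRM map of the quadratic instance that has this rescaling as its shift.

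Suppose that $\|T(u)-u\|_\infty\le e$. Then
\[u_{v,j}\ge\min\{1,\rho u_{v,j-1}\}-e=\min\{\theta,\ s+\rho(u_{v,j-1}-s)\}.\]
If $q_v(a)\ge\theta$, then $u_{v,0}\ge s+t$, and by induction $u_{v,j}\ge\min\{\theta,s+\rho^jt\}$. Thus $a_v\ge\theta$. The other sign is symmetric, and Lemma~\ref{lem:gates} shows that $a$ encodes a solution. \qed

\section{Remaining proofs}\label{app:omitted}

We use the following result; see also \citet[Section 5]{Attias} for the query bound.

\begin{theorem}[{\citealp[Sections 3--4]{Rub}}]\label{thm:rub}
There are constants $\Lambda,c>0$ with the following property. Given a map $T:[0,1]^n\to[0,1]^n$ that is $\Lambda$-Lipschitz in $\ell_2$, finding $y$ with $\|T(y)-y\|\le c\sqrt n$ is \PPAD-hard, and requires $2^{\Omega(n)}$ queries when $T$ is a black box.
\end{theorem}

\begin{proof}[Proof of Corollary~\ref{cor:total}]
For the first item, take the construction of Theorem~\ref{thm:main2} with the constant $17$. Its dimension $d_0$ does not depend on the accuracy. Form the product of $k=(17d_0)^{\lceil1/\eta\rceil}$ copies, each built for accuracy $\epsilon/k$. Then $d=kd_0$ and $\rho-1\le17d_0\epsilon/d\le\epsilon/d^{1-\eta}$. At an $\epsilon$-stable point, some copy has gap at most $\epsilon/k$, and that copy solves the circuit.

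For the second item, take $T$ from Theorem~\ref{thm:rub} with $n=d$. Let $g(x)=x+\lambda(T(x)-x)$ with $\lambda=\epsilon/(c^2d)$. Then $\rho\le1+\lambda(\Lambda+1)$. The test point $x'=T(x)$ gives $\Gap(x)\ge\lambda\|T(x)-x\|^2$, so an $\epsilon$-stable point has $\|T(x)-x\|\le c\sqrt d$.

For the third item, use~\eqref{eq:g} with the affine version of $q$, $\theta=\frac12$, $m=1$, $K=16$, and $\sigma=64\epsilon/(\delta n)$. Here $d=136n$, so $\sigma=O(\epsilon/d)$. By~\eqref{eq:bad}, at an $\epsilon$-stable point at most $32\epsilon/\sigma=\delta n/2$ blocks contain a coordinate that is not responsive. Each such block spoils at most one gate, and there are at least $n/2$ gates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
Take $T$ from Theorem~\ref{thm:rub} and let $k=\lceil1/c\rceil$. We write the argument of $T$ in unary, as in \citet{DFHM}. For $a\in[-1,1]^{n\times k}$ let
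\[y_i(a)=\frac1k\sum_{j=1}^k\bigl[a_{ij}+\tfrac12\bigr]_0^1,\qquad q_{ij}(a)=kT_i(y(a))-j+\tfrac12,\]
where $[\cdot]_0^1$ denotes clipping to $[0,1]$. The map $y$ is $k^{-1/2}$-Lipschitz, so $q$ is $k\Lambda$-Lipschitz. Apply Lemma~\ref{lem:amp} with $p=2$ and $K=\lceil k^2\Lambda^2\rceil+1$. Choose $m$, $\sigma$, and $g$ as in the proof of Theorem~\ref{thm:main2}. Then $d=O(n)$, and one query to $T$ evaluates $g$, $F$, or $G$.

At a coordinatewise $\epsilon$-stable point, \eqref{eq:bad} and Lemma~\ref{lem:amp} show that every $(i,j)$ is $(\frac12,\frac12)$-responsive to $q$ at $a=a(u)$. Write $y=y(a)$. The $j$th term of the sum defining $y_i$ is $1$ if $j\le kT_i(y)$, and $0$ if $j\ge kT_i(y)+1$. So $ky_i$ lies between $\lfloor kT_i(y)\rfloor$ and $\lceil kT_i(y)\rceil$. Hence $\|T(y)-y\|\le\sqrt n/k\le c\sqrt n$, and Theorem~\ref{thm:rub} gives the bound.
\end{proof}

\end{document}
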